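# Stackelberg Problems with Alternating Moves Are PSPACE-Complete Even When Every Level Is Strongly Convex

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the complexity of the Stackelberg problem in which two players alternately choose scalars in $[-1,1]$ for $T$ rounds, $T$ being part of the input. After every history, the player to move is assumed to face a problem with second derivative close to one and an interior minimum. The Hessians of both objective functions are assumed close to the identity. It is proved that approximating the leader's first move, or his optimal cost, within a fixed constant is PSPACE-complete. This holds for a cubic leader's objective and a quadratic follower's objective, with coefficients in a fixed finite set. If the leader's objective is a polynomial of unrestricted degree known only through its partial derivatives, every randomized method needs $2^{\Omega(T)}$ evaluations. The corresponding min–max problem is solved by a contraction, but becomes PSPACE-complete, in degree six, when one linear term is added to the minimizer's objective. An example illustrates the mechanism.**

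## I. Introduction

We study the cost of computing a Stackelberg solution when two players move in turn.

Shimizu and Aiyoshi [1] singled out the order of decisions as the feature that separates Stackelberg and min–max solutions from Nash solutions and saddle points. For two levels, they replaced a strictly convex follower by the stationarity condition of a barrier function and differentiated the resulting implicit function. Methods of this kind now have finite-time guarantees [2], [3].

For the feedback Stackelberg solution of a dynamic game [4], [5], the elimination must be repeated at every move. With quadratic objectives and inactive constraints, this takes polynomially many arithmetic operations. Otherwise each elimination calls for derivatives of one more order. Existing methods discard the higher derivatives of the responses [6], [7], or replace the lower levels by finitely many gradient steps [8]. The question is whether the true solution can be computed efficiently when every elimination is well behaved.

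The known hardness results for bilevel and multilevel programs [9]–[11] do not answer it, because in them an upper level faces a nonconvex problem once the lower levels are eliminated. The exponential query bound for min–max problems [12] likewise concerns objectives that are not convex–concave. We know of no earlier hardness result in which every player's reduced problem is smooth and strongly convex.

We show that the order of decisions alone makes the problem intractable when the number of rounds grows. In our games the constraints are never active and every reduced problem is almost perfectly conditioned. The same two objectives give an easy problem if the players move simultaneously, or if the leader announces all his moves at once. With alternating moves, constant accuracy is PSPACE-complete (Theorem 1). For objectives of unrestricted degree given by an oracle, we obtain an exponential lower bound that needs no complexity hypothesis (Theorem 2). Theorem 3 locates the boundary with the min–max problem.

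Three earlier ideas are relevant. Valiant [13] observed that repeated partial differentiation is computationally hard. We use the arithmetization of quantified formulas by Shamir [14], with the degree reduction of Shen [15]. Higher derivatives also govern the sequential contests of Hinnosaar [16]. Our contribution is to make the responses of two players carry out multiplication, squaring and differentiation while every level stays convex.

## II. Formulation of the Alternating Stackelberg Problem

In round $t=1,\dots,T$, Player 1 (the leader) chooses $x_t\in[-1,1]$, and then Player 2 (the follower) chooses $y_t\in[-1,1]$. Both see all earlier moves. Put $N=2T$ and

$$z=(z_1,\dots,z_N)=(x_1,y_1,\dots,x_T,y_T)\in Z=[-1,1]^N .$$

Player $i$ minimizes a polynomial $f_i(z)$. Let $i(j)$ be the player who chooses $z_j$.

The solution is defined backward from $j=N$. The *reduced objective* $F_j(z_1,\dots,z_j)$ is $f_{i(j)}$ with all later moves replaced successively by their responses. The *response* at move $j$ is

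$$\check z_j(z_1,\dots,z_{j-1})=\arg\min_{|z_j|\le1}F_j(z_1,\dots,z_j). \tag{1}$$

The Stackelberg solution $z^s$ is the play generated by the responses. For $T=1$ this is the problem of [1] with separate constraints.

Fix $0<\delta\le1/100$. Constants in $O(\cdot)$ may depend on $\delta$. We impose the following assumptions.

a) For every $j$ and every history in $[-1,1]^{j-1}$, we have $|\partial^2F_j/\partial z_j^2-1|\le\delta$ on $[-1,1]$, and the minimum in (1) is interior.

b) $\|\nabla^2f_i(z)-I\|_2\le\delta$ for $z\in Z$ and $i=1,2$.

Assumption a) is read inductively. By the implicit function theorem it makes $\check z_j$, and hence $F_{j-1}$, smooth.

We begin with the upper bound.

*Lemma 1:* For rational polynomials $f_1,f_2$ of fixed degree satisfying a), both $z^s$ and $f_1(z^s)$ can be computed within $2^{-k}$ in space polynomial in $k$ and the input length.

*Proof (Reduction to Equations):* Clear denominators, and define for $j=N,\dots,1$

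$$E_j=\det\frac{\partial(f_{i(j)},E_{j+1},\dots,E_N)}{\partial(z_j,\dots,z_N)},\qquad \Delta_j=\det\frac{\partial(E_j,\dots,E_N)}{\partial(z_j,\dots,z_N)} .$$

Let $\Gamma_j\subset Z$ be the set on which $z_j,\dots,z_N$ are the responses. Put $\Gamma_{N+1}=Z$ and $\Delta_{N+1}=1$. We claim that $\Gamma_j=\{z\in Z\mid E_j=\dots=E_N=0\}$ and that $\Delta_j>0$ on $\Gamma_j$.

Assume this for $j+1$, and let a prime denote differentiation in $z_j$ along $\Gamma_{j+1}$. For any smooth $G$, the Schur complement formula gives

$$\det\frac{\partial(G,E_{j+1},\dots,E_N)}{\partial(z_j,\dots,z_N)}=\Delta_{j+1}G'\quad\text{on }\Gamma_{j+1}.$$

Thus $E_j=\Delta_{j+1}F_j'$ there, and by a) this vanishes exactly on $\Gamma_j$. Taking $G=E_j$ gives $\Delta_j=\Delta_{j+1}^2F_j''>0$ on $\Gamma_j$. The claim follows, so $z^s$ is the only common zero of $E_1,\dots,E_N$ in $Z$.

*(Space Bound):* Up to terms of polynomial size, the degree of $E_j$ is at most the sum of the degrees of $E_{j+1},\dots,E_N$. The same holds for the logarithm of the sum of its absolute coefficients. Degrees and bit lengths are therefore singly exponential. Each $E_j$ is a sum of at most $N!$ products of at most $N$ polynomials. Hence all coefficients can be computed in polynomial parallel time on exponentially many processors.

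By Renegar's theorem [17], solvability of $s$ polynomial equations and inequalities in $N$ real variables, of degree at most $d$ and coefficient length at most $L$, is decided in parallel time $(\log L)(N\log sd)^{O(1)}$ on $L^2(sd)^{O(N)}$ processors. Here that time is polynomial. Polynomial parallel time can be simulated in polynomial space [18]. Bisection on the coordinates and on $f_1$ completes the proof. ■

## III. Lower Bounds by Use of Successive Responses

Fix a power of two $\kappa\le\delta/100$. For a holomorphic function, let $\|\cdot\|$ be its supremum norm on the complex polydisc where every variable has modulus less than $2$. By Cauchy's estimate, the first and second derivatives of $G$ in a variable of modulus at most $1$ are bounded by $\|G\|$ and $2\|G\|$.

A *program* is a sequence of real polynomials $P_0,\dots,P_m$, each in a list of *live* variables. Each polynomial arises from the preceding one by one of the following steps.

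- **(M)** Multiply by an affine function $\ell$. Any new variables in $\ell$ become live.
- **(S)** Square.
- **(D)** Replace $P$ by $\partial P/\partial u$ evaluated at $u=\theta w$, where $\theta\in\{0,\kappa\}$. The variable $u$ ceases to be live. If $\theta=\kappa$, then $w$ is a new live variable.

No variable is live at the end, so $P_m$ is a number. The program is *sparse* if each multiplier $\ell$ has at most four terms, each variable occurs in at most five multipliers, and each coefficient of a multiplier is $1/(2\kappa)$ or a multiple of $1/2$ in $[-3,3]$.

*Lemma 2:* From a quantified Boolean formula in 3-CNF one can construct in polynomial time the steps of a sparse program with $P_0=1$, such that $P_m=1$ if the formula is true and $P_m=0$ otherwise. All $\|P_k\|$ are at most $2^{O(n)}$, where $n$ is the size of the formula.

*Proof (Derived Operations):* Write $[u^e]P$ for the coefficient of $u^e$ in $P$. Step (D) with $\theta=0$ gives $[u]P$. Step (D) with $\theta=\kappa$, followed by extraction of $[w]$ and multiplication by $1/(2\kappa)$, gives $[u^2]P$. For affine $a,b,e$ and a new variable $v$,

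$$[v^2]\,(a+v)(b+v)(e-v)(e+v)=e^2-ab. \tag{2}$$

So we can multiply by any polynomial $e^2-ab$ in a bounded number of steps.

Suppose $P=c_0+c_1u+c_2u^2$, and let $u'$ be new. Then

$$[u^2]\,\bigl(u^2+u'(u+1)\bigr)P=c_0+(c_1+c_2)u'. \tag{3}$$

This operation *linearizes* $u$. It replaces $u$ by a variable of degree at most one and preserves the values at $0$ and $1$.

*(Clauses):* Let $\mathrm{NAE}$ say that its three arguments are not all equal. A clause $l_1\vee l_2\vee l_3$ is equivalent to

$$\exists b:\ \mathrm{NAE}(l_1,l_2,b)\wedge\mathrm{NAE}(1-b,l_3,0).$$

We place the new quantifiers innermost. If $\omega$ is the sum of the three arguments of an NAE condition, its truth value is $\omega(3-\omega)/2$.

Start from $P_0=1$ with all Boolean variables live. For each condition, multiply by $\omega$ and by $(3-\omega)/2$, and after each factor linearize its variables. The result is multilinear and equals the truth value of the quantifier-free part at Boolean points.

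*(Quantifiers):* Let $P=\alpha+\beta u$ be multilinear with values $0,1$ at Boolean points, where $u$ is the innermost remaining variable. For $\chi\in\{0,1\}$,

$$[u^2]\,\bigl(u^2+\tfrac12u+\chi\bigr)P^2=\alpha^2+\alpha\beta+\chi\beta^2 .$$

For $\chi=0$ this is $P(0)P(1)$, the value of $\forall u$. For $\chi=1$ it is $P(0)^2+P(1)^2-P(0)P(1)$, the value of $\exists u$. Apply the appropriate operation, linearize all remaining variables, and repeat.

*(Bounds):* A variable introduced by (3) occurs in one multiplier when it is created, in at most one clause factor, and in three multipliers when it is removed. The original variables occur no more often, and the variable $v$ of (2) occurs four times. Thus the program is sparse.

A multilinear polynomial in $k$ variables with values $0,1$ at Boolean points has norm at most $5^k$. Successive polynomials of this kind are separated by $O(n)$ steps, at most one of which is (S). Step (M) multiplies the norm by $O(1)$, and (D) does not increase it. ■

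We now turn a program into a game. The game is built from its last round to its first, so that backward induction runs the program forward. The objectives $f_1,f_2$ are sums of round costs $\phi_1,\phi_2$. The cost of a round depends only on its own moves and on moves earlier in time.

At each stage of the construction, the rounds already built depend on undecided variables. These are the live variables $\mathbf u$ and one more variable $q$, the *price*. When these rounds are played optimally, their total costs to the two players will have the exact form

$$V_1=K(\mathbf u),\qquad V_2=J(\mathbf u)+q\,g(\mathbf u). \tag{4}$$

The function $g$ carries the computation.

Fix a sign $\sigma=\pm1$; the value $-1$ is used only in Section IV. A new round has moves $x,y$ and introduces a new price $q'$. Its costs are

$$\phi_1=\tfrac12x^2+\tfrac12(y-\theta w)^2+\psi,\qquad \phi_2=\tfrac\sigma2x^2+\tfrac12(y-\theta w)^2+\kappa q'x, \tag{5}$$

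with $\psi$ given in Table I. Here $\theta=0$ except in rounds of type D.

**TABLE I**

| Type | Leader's move $x$ | Follower's move $y$ | $\psi$ |
|---|---|---|---|
| Source | new | new | $-(\epsilon/\kappa)\,xP_0$ |
| M | new | the price $q$ | $\kappa^2xy\,\ell$ |
| S | new | the price $q$ | $-\kappa^2xy^2$ |
| D | the price $q$ | the live variable $u$ | $\lambda(y-\theta w)$ |

The term $\kappa q'x$ is absent from the leader's cost and is constant when the follower moves. Hence neither response in this round depends on $q'$. The form (4) is therefore preserved, and the new function $g$ is $\kappa$ times the leader's response. We mark the new functions by a superscript $+$.

The source round, which is built first, gives

$$y=0,\quad x=\epsilon P_0/\kappa,\quad g=\epsilon P_0,\quad J=\sigma x^2/2,\quad K=-x^2/2 .$$

Rounds M and S give $y=-g$, and $x=\kappa^2\ell g$ or $x=\kappa^2g^2$, respectively. Thus

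$$g^+=\kappa^3\ell g\ \text{ or }\ \kappa^3g^2,\qquad J^+=J-\tfrac12g^2+\tfrac\sigma2x^2,\qquad K^+=K+\tfrac12g^2-\tfrac12x^2 . \tag{6}$$

In these three types, both reduced objectives have second derivative exactly one. The formulas are valid whenever the stated responses lie in $(-1,1)$.

Rounds M and S shrink $g$, and we must restore its size without using large coefficients. An *amplifier* is a round M whose multiplier is a new variable $v$, followed in the construction by a round D on $v$ with $\theta=0$ and $\lambda=2\kappa^{-4}$.

*Lemma 3:* Let $G=2^\nu\|g\|\le3\kappa/5$. Then $\nu$ successive amplifiers satisfy a). They produce a function $g_\nu$ with $\|g_\nu-2^\nu g\|\le G^3$, and they change each of $J,K$ by at most $3G^2/\kappa^2$ in norm.

*Proof (One Amplifier):* Suppose $\|g\|\le\kappa$. By (6), the follower in the round D minimizes

$$\tfrac12(1+\sigma\kappa^4g^2)v^2+\kappa^3gxv .$$

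He chooses $v=-hx$, and the leader then minimizes $\frac12Dx^2-\lambda hx$, where

$$h=\frac{\kappa^3g}{1+\sigma\kappa^4g^2},\qquad D=1+(1-\kappa^4g^2)h^2 .$$

Both second derivatives are within $\delta$ of one. The leader's response is $x=\lambda h/D$. After the two rounds,

$$g^+=\kappa x=\frac{2g}{(1+\sigma\kappa^4g^2)D},\qquad K^+=K+\tfrac12g^2-\tfrac12Dx^2, \tag{7}$$

$$J^+=J-\tfrac12g^2-\tfrac12(1+\sigma\kappa^4g^2)h^2x^2+\tfrac\sigma2x^2 .$$

It follows that $g^+=2g(1+\alpha)$ with $|\alpha|\le|g|^2$. In particular $|g|\le\kappa|x|$, and $J,K$ change by at most $|x|^2$. All four responses are interior if $\|g^+\|<\kappa$.

*(Iteration):* Put $g_0=g$. We show by induction that $\|g_i\|\le\frac54\,2^{i-\nu}G$. The bounds for smaller indices show that the relative errors $\alpha$ have total modulus at most $\frac{25}{48}G^2$. So $g_i$ equals $2^ig$ times a factor within $G^2$ of one. This proves the induction step and the estimate for $g_\nu$. It also gives $\|g_i\|\le3\kappa/4$, so all responses are interior. Finally, $\sum_{i\le\nu}\|g_i\|^2/\kappa^2\le3G^2/\kappa^2$. ■

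Consider a program, and let $B\ge1/\kappa$ bound all $\|P_k\|$ and $\|\ell\|$. Let $M\ge1/2$ be a power of two with $|MP_m|\le1/2$. Let $\epsilon$ be the largest power of $\kappa^3$ such that

$$MB^{5m+5}\epsilon\le\delta/2. \tag{8}$$

Begin with the source round, and realize the steps of the program as follows.

- For (M), use a round M and $\log_2\kappa^{-3}$ amplifiers.
- For (S), use a round S and $\log_2(\kappa^{-3}\epsilon^{-1})$ amplifiers.
- For (D), use a round D with $\lambda=1/\kappa$.

Finish with $\log_2(M\kappa/\epsilon)$ amplifiers, and set the last price equal to zero. Every variable is now the move of exactly one round.

*Lemma 4:* This game satisfies a), and $|x_1^s-MP_m|\le\delta$.

*Proof:* We show that after step $k$ the functions in (4) are holomorphic on the polydisc, real at real points, and satisfy

$$\|J\|,\ \|K\|,\ \|g-\epsilon P_k\|\le C\epsilon^2,\qquad C=B^{5k+5}. \tag{9}$$

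This holds after the source round. Assume it for some $k<m$, and write $P=P_k$ and $P^+=P_{k+1}$. We use $B\ge100$ and $B^5C\epsilon\le\delta$ throughout. In particular, $\|g\|\le2B\epsilon$.

*(Multiplication and Squaring):* Put $\tilde g=\ell g$ or $\tilde g=g^2/\epsilon$, respectively. In both cases

$$\|\tilde g-\epsilon P^+\|\le3BC\epsilon^2,\qquad G:=\|\tilde g\|\le2B\epsilon\le3\kappa/5 .$$

The responses in (6) have modulus at most $2B\epsilon$. So they are interior, and they change $J,K$ by at most $4B^2\epsilon^2$. By Lemma 3, the amplifiers produce $\tilde g$ with error at most $8B^3\epsilon^3$, and change $J,K$ by at most $12B^4\epsilon^2$. Hence (9) holds for $k+1$.

*(Differentiation, the Follower):* Let $x$, $w$ and the other live variables be complex of modulus less than $2$. Put $d=y-\theta w$. The follower's stationarity condition is

$$d=-J_u(\theta w+d)-x\,g_u(\theta w+d). \tag{10}$$

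For $|y|\le1$, Cauchy's estimate gives

$$|J_u+xg_u|\le C\epsilon^2+2B\epsilon|x|\le5B\epsilon,\qquad |J_{uu}+xg_{uu}|\le10B\epsilon. \tag{11}$$

The right side of (10) is thus a contraction of the disc $|d|\le1/2$. Its fixed point is holomorphic in all parameters, being a uniform limit of holomorphic iterates, and it is real for real parameters. By (11), the follower's second derivative is within $\delta$ of one on $[-1,1]$. So $y=\theta w+d$ is his response, and it is interior.

*(Differentiation, the Leader):* Up to a constant, the leader's reduced objective is

$$F(x)=\tfrac12x^2+\tf12d^2+\lambda d+K(\theta w+d).$$

Differentiating (10), we find $F'(x)=x-\Xi(x)$, where

$$\Xi=\frac{(\lambda+d+K_u)\,g_u}{1+J_{uu}+xg_{uu}}=\lambda\epsilon\,\frac{(1+\alpha_1)(P^++\alpha_2)}{1+\alpha_3}.$$

Here $\alpha_1=(d+K_u)/\lambda$, $\alpha_2=g_u(\theta w+d)/\epsilon-P_u(\theta w)$ and $\alpha_3=J_{uu}+xg_{uu}$. From (9), (11) and $|P_{uu}|\le2B$,

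$$|\alpha_1|\le6B\epsilon,\qquad|\alpha_2|\le C\epsilon+10B^2\epsilon,\qquad|\alpha_3|\le10B\epsilon .$$

Consequently, for $|x|<2$,

$$|\Xi-\lambda\epsilon P^+|\le2\lambda\epsilon\bigl(B|\alpha_1|+2|\alpha_2|+B|\alpha_3|\bigr)\le\lambda B^3C\epsilon^2. \tag{12}$$

The polynomial $P^+$ does not depend on $x$, and $\lambda\le B$. Cauchy's estimate therefore gives

$$|F''-1|=|\Xi'|\le B^4C\epsilon^2\le\delta\qquad\text{for }|x|\le1 .$$

Also $|\Xi|\le2B^2\epsilon$. So $\Xi$ is a contraction of the unit disc. Its fixed point is holomorphic in the parameters, satisfies $|x|\le2B^2\epsilon$, and is the leader's response at real histories. This verifies a) for the round.

Since $g^+=\kappa x$ and $\kappa\lambda=1$, (12) gives $\|g^+-\epsilon P^+\|\le B^3C\epsilon^2$. At the leader's response, (11) improves to $|d|\le5B^3C\epsilon^2$. Hence

$$J^+=J(y)+xg(y)+\tfrac12d^2+\tfrac\sigma2x^2,\qquad K^+=K(y)+\tfrac12x^2+\tfrac12d^2+\lambda d$$

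both have norm at most $B^5C\epsilon^2$. This proves (9).

*(Final Amplification):* After step $m$, the function $g$ is a number. By (8) and (9), it satisfies $|Mg/\epsilon-MP_m|\le\delta/2$. Lemma 3 applies with $G=\kappa M|g|/\epsilon\le3\kappa/5$. The first move is $g_\nu/\kappa$, so

$$|x_1^s-MP_m|\le\delta/2+G^3/\kappa\le\delta .\qquad■$$

We can now prove the main result.

*Theorem 1:* For rational polynomial objectives of degree at most three satisfying a) and b), with $T$ part of the input, it is PSPACE-complete to approximate $x_1^s$ within $1/5$, or $f_1(z^s)$ within $1/20$. Hardness holds even when $f_2$ is quadratic, all coefficients belong to a finite set depending only on $\delta$, and each variable occurs in a bounded number of monomials.

*Proof (Construction):* Lemma 1 gives the upper bound. For hardness we reduce from quantified 3-CNF formulas, whose truth problem is PSPACE-complete [19].

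Apply Lemma 4 to the program of Lemma 2, with $\sigma=1$, $M=1/2$ and $B=2^{O(n)}$. Then $\log(1/\epsilon)=O(mn)$, and the number of rounds is $O(m\log(1/\epsilon))$, which is polynomial.

Only the source round has a coefficient depending on $\epsilon$. Write $\epsilon=\kappa^{3s}$. Replace that round by a source round with $\psi=-\kappa^2x$, followed by $s-1$ rounds M with $\ell=1$. These rounds satisfy a) and again produce $g=\epsilon$. The replacement changes $J$ and $K$ by explicit rational constants, which affect no response. Denote the change in $K$ by $K_0$. All coefficients now lie in a fixed finite set.

*(Assumption b)):* By (5),

$$f_1=\tfrac12|z|^2+c\cdot y+p_1(z),\qquad f_2=\tfrac12|z|^2+p_2(z), \tag{13}$$

where $c\cdot y$ collects the terms $\lambda(y-\theta w)$, the polynomial $p_1$ has degree at most three, and $p_2$ is a quadratic form. The coefficients of $p_i$ have modulus at most $\kappa$. By sparsity, each variable occurs in at most eight monomials of $p_i$. On $Z$, each of these contributes at most $6\kappa$ to the corresponding absolute row sum of $\nabla^2p_i$. Hence $\|\nabla^2p_i\|_2\le48\kappa\le\delta/2$.

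*(The Gap):* By Lemma 4, $x_1^s\ge0.49$ if the formula is true, and $|x_1^s|\le0.01$ if it is false. Accuracy $1/5$ distinguishes these cases.

The optimal cost $f_1(z^s)$ is the final value of $K$. Before the final amplification, $|K-K_0|\le10^{-3}$ by (8) and (9).

If the formula is false, then $G\le\kappa\delta/2$, and Lemma 3 gives $f_1(z^s)\ge K_0-0.002$.

Suppose it is true. For real $g$ we have $D\ge1$, so by (7) each amplifier lowers $K$ by at least $\frac12(1-\kappa^2)x^2$. The last one has $x\ge0.49$. Thus $f_1(z^s)\le K_0-0.119$, and accuracy $1/20$ suffices. ■

*Remark:* The objectives (13) are easy under the two other usual orders of play. Let $\Pi_Z$ denote projection onto $Z$. With simultaneous moves, the Nash solution is the fixed point of

$$z\mapsto\Pi_Z\bigl(z-(\nabla_xf_1,\nabla_yf_2)\bigr),$$

which by b) is a contraction with factor $2\delta$. If the leader announces all of $x$ first, the follower's response is interior and linear. The leader then has a well-conditioned strongly convex program.

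*Remark:* The live variables and the price form a state into which each move is copied. Theorem 1 therefore applies to feedback Stackelberg solutions of games with linear dynamics, quadratic stage costs for the follower, and cubic stage costs for the leader.

The next result is unconditional. An *evaluation* returns the exact value of $f_1$, or of one coordinate partial derivative of $f_1$ of any order, at a point chosen by the method.

*Theorem 2:* There is $\beta>0$, depending only on $\delta$, such that for all large $T$ there is a quadratic $f_2$ with the following property. Suppose a randomized method knows $f_2$ and, for every polynomial $f_1$ such that a) and b) hold, finds $x_1^s$ within $1/100$ with probability at least $1/2$. Then it needs at least $2^{\beta T}$ evaluations in the worst case.

*Proof (A Random Problem):* Let $n$ be even. Let $A$ be a $2^n\times2^n$ matrix of independent standard normal variables, indexed by the subsets of $\{1,\dots,n\}$. For an integer constant $b$ to be chosen, put

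$$P_0=2^{-bn}\sum_{S,S'}A_{SS'}\prod_{i\in S}u_i\prod_{j\in S'}v_j .$$

For $i=1,\dots,n$, multiply by $1+u_iv_i$ using (2), and extract $[u_i]$ and $[v_i]$. This retains exactly the terms in which $S$ and $S'$ agree at $i$. We obtain a sparse program with $m=O(n)$, no squaring, and $P_m=2^{-bn}\operatorname{tr}A$.

The variable $\tau=2^{-n/2}\operatorname{tr}A$ is standard normal. With probability at least $0.99$,

$$|\tau|\le4,\qquad\sum|A_{SS'}|\le1000\cdot4^n. \tag{14}$$

Each step multiplies the norm by $O(1)$. We can therefore fix $b$ so that (14) implies $\|P_k\|\le1$ for all $k$.

Apply Lemma 4 with $\sigma=1$, $B=1/\kappa$ and $M=2^{bn-n/2-3}$. Then $\log(1/\epsilon)=O(n)$ and $T=O(n)$. Only the source term of $f_1$ depends on $A$. Under (14), assumption a) holds and

$$|x_1^s-\tau/8|\le\delta. \tag{15}$$

By Cauchy's estimate and (8), the Hessian of the source term has norm at most $2(2n+1)\epsilon/\kappa\le\delta/2$ on $Z$. Together with the estimate following (13), this gives b).

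*(Information in the Evaluations):* Each evaluation returns a known number plus $\langle R,A\rangle$, where $R$ is a known matrix of rank at most one. Suppose the method makes at most $2^{n-1}$ evaluations on admissible problems. We stop it after that many on all others.

Condition on its random choices and on the answers. Let $W$ be the span of the matrices $R$ used. Successive Gaussian conditioning shows that $A$ is conditionally Gaussian, with covariance equal to the projection onto $W^\perp$.

Every $R\in W$ has rank at most $2^{n-1}$, so $(\operatorname{tr}R)^2\le2^{n-1}\|R\|_F^2$. The projection of the identity matrix onto $W$ therefore has squared norm at most $2^{n-1}$. Hence $\tau$ has conditional variance at least $1/2$.

Under (14), a successful output determines $\tau$ within $0.16$, by (15). Any estimate achieves this with probability at most $0.32/\sqrt\pi<0.2$. The assumed guarantee would give probability at least $0.495$, a contradiction.

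Finally, adding rounds that cost both players $\frac12(x^2+y^2)$ covers every large $T$. ■

## IV. Comparison with the Min–Max Problem

Now let $f_1=-f_2=f$. Let $\Sigma$ be the diagonal matrix with entries $1$ at the leader's moves and $-1$ at the follower's moves. The counterpart of b) is the following.

b′) $\|\nabla^2f(z)-\Sigma\|_2\le\delta$ for $z\in Z$.

Part i) below is the familiar envelope argument, included for comparison.

*Theorem 3:* Let $f$ be a rational polynomial of degree at most six satisfying b′).

i) If $f_1=f$ and $f_2=-f$ satisfy a), then $z^s$ can be found within $2^{-k}$ with $O(k+\log T)$ gradient evaluations, and in polynomial time.

ii) For problems with $f_1=f+\Lambda y_T$ and $f_2=-f$ satisfying a), approximating $x_1^s$ within $1/5$ is PSPACE-complete. This holds with $\Lambda=O(T)$.

*Proof:*

i) At $z^s$, stationarity at move $j$ reads

$$\frac{\partial f}{\partial z_j}+\sum_{l>j}\frac{\partial f}{\partial z_l}\,\frac{dz_l}{dz_j}=0 .$$

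Downward induction on $j$ gives $\nabla f(z^s)=0$. Thus $z^s$ is the fixed point of $z\mapsto\Pi_Z(z-\Sigma\nabla f(z))$. By b′), this map is a contraction with factor $\delta$. Rounding each iterate to $O(k+\log T)$ bits gives the time bound.

ii) Membership follows from Lemma 1. For hardness, repeat the construction of Theorem 1 with $\sigma=-1$, and call its objectives $\bar f_1,\bar f_2$. Lemma 4 gives a) and the same gap in the first move. The Hessian of $-\bar f_2$ is within $\delta/2$ of $\Sigma$.

Put $H=\bar f_1+\bar f_2$. Append a round with moves $\xi,\zeta$, last in time, and define

$$f=-\bar f_2+\tfrac12\xi^2-\tfrac12\bigl(\zeta-H/\Lambda\bigr)^2 .$$

The function $H$, its gradient and its Hessian are $O(T)$ on the cube. Hence some integer $\Lambda=O(T)$ ensures both b′) and $|H|<\Lambda$.

In the appended round the follower chooses $\zeta=H/\Lambda$, and the leader chooses $\xi=0$. Both reduced objectives have second derivative one. After these responses are substituted, $-f$ becomes $\bar f_2$ and $f+\Lambda\zeta$ becomes $\bar f_1$. All earlier reduced problems are therefore unchanged. ■

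## V. A Numerical Illustration

*Example 1:* Take one amplifier with $\sigma=1$ and, for legibility, $\kappa=1/2$. It is the two-round game

$$f_1=\tfrac12|z|^2+32y_1+\tfrac14y_1x_2y_2,\qquad f_2=\tfrac12|z|^2+\tfrac12x_1x_2+gy_2,$$

where $g$ is a small constant. Backward induction gives

$$y_2=-g,\qquad x_2=gy_1/4,\qquad y_1=-hx_1,\qquad x_1=32h/D,$$

with $h$ and $D$ as in Lemma 3. Table II evaluates these formulas.

**TABLE II**

| $g$ | $x_1$, alternating moves | $\partial^2F_1/\partial x_1^2$ | $x_1$, simultaneous moves |
|---|---|---|---|
| 0.05 | 0.19996 | 1.00004 | 0 |
| 0.10 | 0.39969 | 1.00016 | 0 |
| 0.20 | 0.79751 | 1.00062 | 0 |

The move $x_1$ enters the leader's objective only through $\frac12x_1^2$. He departs from zero solely to change how the follower values the leader's own later response. The construction of Section III passes its computation from round to round through this effect.

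## VI. Conclusion

With an unbounded number of alternating moves, the Stackelberg problem is PSPACE-complete to approximate even for nearly quadratic objectives and uniformly convex levels. Unless $\mathrm P=\mathrm{PSPACE}$, no method can carry the two-level reduction of [1] through many rounds in polynomial time with guaranteed constant accuracy. In particular, no polynomial-time truncation of the higher derivatives of the responses is uniformly accurate on this class. The min–max problem under a) and b′) escapes the difficulty because those derivatives cancel.

The results give no hardness for a fixed number of rounds or a fixed state dimension. Also, the linear coefficients in (13) are bounded but not small, being of order $\kappa^{-4}$. We do not know whether constant accuracy becomes tractable for sparse games in which these coefficients are small as well.

## References

[1] K. Shimizu and E. Aiyoshi, "A new computational method for Stackelberg and min–max problems by use of a penalty method," *IEEE Trans. Automat. Contr.*, vol. AC-26, pp. 460–466, 1981.

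[2] X. Jiang, J. Li, M. Hong, and S. Zhang, "A barrier function approach for bilevel optimization with coupled lower-level constraints: Formulation, approximation and algorithms," arXiv:2410.10670.

[3] G. Kornowski, S. Padmanabhan, K. Wang, Z. Zhang, and S. Sra, "First-order methods for linearly constrained bilevel optimization," arXiv:2406.12771.

[4] M. Simaan and J. B. Cruz, Jr., "Additional aspects of the Stackelberg strategy in nonzero-sum games," *J. Optimiz. Theory Appl.*, vol. 11, pp. 613–626, 1973.

[5] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. Philadelphia, PA: SIAM, 1999.

[6] F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," *SIAM J. Optim.*, vol. 33, pp. 294–318, 2023.

[7] J. Li, S. Sojoudi, C. Tomlin, and D. Fridovich-Keil, "The computation of approximate feedback Stackelberg equilibria in multiplayer nonlinear constrained dynamic games," *SIAM J. Optim.*, vol. 34, 2024.

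[8] R. Sato, M. Tanaka, and A. Takeda, "A gradient method for multilevel optimization," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[9] R. G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis," *Math. Programming*, vol. 32, pp. 146–164, 1985.

[10] P. Hansen, B. Jaumard, and G. Savard, "New branch-and-bound rules for linear bilevel programming," *SIAM J. Sci. Statist. Comput.*, vol. 13, pp. 1194–1217, 1992.

[11] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372.

[12] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806.

[13] L. G. Valiant, "Reducibility by algebraic projections," *Enseign. Math.*, vol. 28, pp. 253–268, 1982.

[14] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, pp. 869–877, 1992.

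[15] A. Shen, "IP = PSPACE: Simplified proof," *J. ACM*, vol. 39, pp. 878–880, 1992.

[16] T. Hinnosaar, "Optimal sequential contests," *Theoret. Econ.*, vol. 19, pp. 207–244, 2024.

[17] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, pp. 255–299, 1992.

[18] S. Fortune and J. Wyllie, "Parallelism in random access machines," in *Proc. 10th ACM Symp. Theory of Computing*, 1978, pp. 114–118.

[19] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. 5th ACM Symp. Theory of Computing*, 1973, pp. 1–9.
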